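\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}

\begin{document}

\title{Optimal Fidelity Error Bars from Confidence Polytopes\\ in High-Precision Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A confidence polytope summarises a tomography experiment by linear inequalities, from which an error bar for the fidelity with any pure state can be read off. We determine how short these error bars can be at a fixed confidence level of at least $0.9$. If $n$ copies of a $d$-dimensional state are measured adaptively, at most $t$ at a time, and the polytope has at most $F$ facets, the minimax length of the longest error bar is of order $\sqrt{(d/n)(1+d/(\sqrt t\log F))}$. This holds for $F\gtrsim d^3$ and large samples: $n\gtrsim d^4$ if $t=1$, and $n\gtrsim t^3d^9$ otherwise. In this regime single-copy measurements need exponentially many facets to match regions of arbitrary shape, whereas entangled measurements need only polynomially many. For Pauli measurements on $s$ qubits and $n\gtrsim34^s$, the polytope of Wang, Scholz and Renner has a worst-case mean error bar $\sqrt{7.5^s/n}$, up to powers of $s$. Grouping outcomes by parity lowers the base to $(14+3\sqrt3)/4\approx4.80$. No polytope with $e^{\mathrm{poly}(s)}$ facets obtained from single-qubit measurements on individual copies has a smaller base.
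\end{abstract}

\maketitle

\section{Introduction}

The statistical uncertainty of \emph{Quantum State Tomography (QST)} can be reported as a \emph{confidence region}, a data-dependent set that contains the unknown state with a prescribed probability~\cite{CR,BK}. Wang, Scholz and Renner~\cite{WSR} found a particularly simple construction. Each measurement outcome contributes one linear inequality, derived from a Clopper-Pearson bound, and together these cut out a \emph{confidence polytope}. The error bar for a figure of merit, such as the fidelity with a reference state, is its range over the region. For pure reference states it can be bounded by linear programming~\cite{KNF}.

Ref.~\cite{WSR} also observed that every \emph{grouping} of outcomes supplies a further facet, and left open how to choose the groupings in high dimension. How much can be gained in this way? The construction comes without a guarantee of tightness~\cite{GK}. In simulations of Pauli tomography on three and four qubits~\cite{AKS}, it needed more data than the operator-norm balls of Gu\c{t}\u{a} \emph{et al.}~\cite{GKKT}. This could be due to the measurement, to the choice of facets, or to the polytope shape itself.

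Existing lower bounds do not separate these causes. The copy complexity of estimation in trace distance is known, also for adaptive measurements on a limited number of copies at a time~\cite{CHLLS,CLL,PSW,KLMR,NZ}, but such bounds do not depend on the shape of the region. It is also known that the state space is hard to approximate by polytopes~\cite{AS,Fawzi}, and that a small number of statistical queries gives poor estimates in Schatten norms~\cite{LNRW}. A confidence polytope, however, need not approximate any given convex body, and its facets may be chosen after all the data have been seen.

Here we find the cost of the polytope shape for fidelity error bars, when the sample size exceeds a polynomial in the dimension and in the number of copies measured jointly. Our lower bounds allow adaptive measurements and arbitrary data-dependent facets. For single-copy measurements they are attained by the construction of Ref.~\cite{WSR} with explicit groupings, up to a constant when the measurement can be chosen freely and up to a factor linear in the number of qubits for Pauli measurements.

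Section~\ref{sec_main} states the trade-off between facets, copies and entanglement. Section~\ref{sec_pauli} treats Pauli tomography, and Section~\ref{sec_comp} compares the result with operator-norm regions. Section~\ref{sec_disc} discusses the limits of our statements. The proofs are in the appendices.

\section{Error Bars of Confidence Polytopes}\label{sec_main}

Throughout, $d\geq2$ and the confidence level $1-\eps$ is fixed, with $0<\eps\leq1/10$. The letters $c$ and $C$ denote positive constants that depend at most on $\eps$ and may change from line to line. We write $a\asymp b$ for $cb\leq a\leq Cb$. Logarithms are natural.

A \emph{$t$-copy scheme with $F$ facets} measures at most $n$ copies of an unknown state $\rho$ on $\mathbb C^d$ in rounds. Round $b$ applies a POVM to $t_b\leq t$ fresh copies. Both $t_b$ and the POVM may depend on earlier outcomes and on random bits. The scheme then reports an intersection $P$ of at most $F$ closed half-spaces, which may depend on the data in any measurable way. The set $\Gamma$ of density operators in $P$ must satisfy
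\begin{align*}
\Pr[\rho\in\Gamma]\geq1-\eps\qquad\text{for every }\rho\ .
\end{align*}
Positivity is thus imposed free of charge.

The construction of Ref.~\cite{WSR} is an example with $t=1$. One measures a fixed POVM $\{E_i\}$, selects sets $S$ of outcomes, and assigns them levels $\eps_S>0$ that sum to $\eps$. If $f_S$ is the observed frequency of $S$ and $E_S=\sum_{i\in S}E_i$, the half-spaces are
\begin{align}\label{eq_cp}
\tr(E_S\sigma)\leq f_S+\delta_S\ ,\qquad nD(f_S\|f_S+\delta_S)=\log(1/\eps_S)\ ,
\end{align}
where $D$ is the binary relative entropy and $\delta_S\geq0$ (with $\delta_S=0$ if $f_S=1$). The true state violates the half-space for $S$ with probability at most $\eps_S$~\cite{WSR}. We call the result a \emph{Clopper-Pearson polytope}. It is \emph{ungrouped} if the selected sets are the individual outcomes.

The error bar for the fidelity with a pure state $\psi$ has length
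\begin{align*}
w_\psi(\Gamma)=\max_{\sigma,\sigma'\in\Gamma}\ev{\psi}{\sigma-\sigma'}\ ,
\end{align*}
which we take to be zero if $\Gamma$ is empty. We consider the \emph{longest error bar} $w=\max_\psi w_\psi$ and the \emph{mean error bar} $\bar w=\int w_\psi\,d\psi\leq w$, where $d\psi$ is the Haar probability measure. The former is the diameter of $\Gamma$ in the operator norm. Let $W(n,d,t,F)$ be the infimum of $\sup_\rho\E_\rho w(\Gamma)$ over all $t$-copy schemes with $F$ facets.

\begin{theorem}\label{thm_main}
Assume that $n\geq Cd^4$ if $t=1$, and that $n\geq Ct^3d^9$ if $t\geq2$. For $F\geq2$, every $t$-copy scheme with $F$ facets satisfies
\begin{align}\label{eq_mean}
\sup_\rho\E_\rho\bar w(\Gamma)\geq\frac{c\,d}{\sqrt{n\sqrt t\,\log F}}\ .
\end{align}
For $F\geq Cd^3$,
\begin{align}\label{eq_main}
W(n,d,t,F)\asymp\sqrt{\frac dn\Bigl(1+\frac{d}{\sqrt t\,\log F}\Bigr)}\ .
\end{align}
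When $t=1$, the rate~\eqref{eq_main} is attained by a Clopper-Pearson polytope with fixed groupings.
\end{theorem}

\begin{proof} See Appendix~\ref{appC}. \end{proof}

The term $\sqrt{d/n}$ is the familiar limit of pure-state estimation~\cite{Hayashi}. It applies to regions of any shape and to any measurement, and single-copy measurements already attain it if the shape is unrestricted. The bracket in~\eqref{eq_main} is therefore the factor by which the restriction to $F$ facets increases the number of copies.

\begin{corollary}\label{cor_main}
Let $n$ and $F$ satisfy the assumptions for~\eqref{eq_main}. If $W\leq M\sqrt{d/n}$, then $\sqrt t\,\log F\geq cd/M^2$. Conversely, $\sqrt t\,\log F\geq d$ implies $W\leq C\sqrt{d/n}$.
\end{corollary}

In this regime, optimal error bars from single-copy measurements require $e^{\Omega(d)}$ facets. A polynomial number of facets costs a factor of order $d/\log d$ in copies. If $t\geq(d/\log d)^2$ copies can be measured jointly, $O(d^3)$ facets are enough.

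The reason for the lower bound is geometric. For states close to the maximally mixed one, the data leave an uncertainty of order $\tau=(n\sqrt t)^{-1/2}$ in most of the $d^2-1$ directions. An isotropic Gaussian error of this size has Hilbert-Schmidt norm about $\tau d$, but operator norm only about $\tau\sqrt d$. A polytope that contains most such errors also contains most matrices of rank about two whose Hilbert-Schmidt norm is smaller by a factor $C\sqrt{\log F}$. Their operator norm is of order $\tau d/\sqrt{\log F}$. Appendices~\ref{appA} and~\ref{appB} carry out this argument for the actual posterior distribution.

\section{Using Groupings to Optimise Pauli Tomography}\label{sec_pauli}

The experiments in Ref.~\cite{WSR} measure each of $s$ qubits in a Pauli basis. With uniformly random settings this is the POVM
\begin{align}\label{eq_povm}
E_v=3^{-s}\proj v\ ,
\end{align}
where $v$ runs through the $6^s$ products of Pauli eigenstates and $d=2^s$. For a Pauli string $Q\neq\id$, let $|Q|$ be the number of qubits on which it acts nontrivially. The two \emph{parity groupings} of $Q$ are the sets $\{v:Q|v\rangle=\pm|v\rangle\}$. Their effects are $3^{-|Q|}(\id\pm Q)/2$. Put
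\begin{align*}
\kappa=\frac{(1+3\sqrt3)^2}{8}=\frac{14+3\sqrt3}{4}\approx4.80\ .
\end{align*}
We call a single-copy scheme \emph{local} if every effect it uses is a nonnegative combination of product states of the $s$ qubits. This includes measuring each copy qubit by qubit with arbitrary adaptive POVMs.

\begin{theorem}\label{thm_pauli}
Let $s\geq1$ and $n\geq C\,34^s$.

(a) The ungrouped Clopper-Pearson polytope of~\eqref{eq_povm}, with equal levels, satisfies
\begin{align*}
c\,s^{-3/2}\sqrt{7.5^s/n}\ \leq\ \sup_\rho\E_\rho\bar w(\Gamma)\ \leq\ C\,s^{3/2}\sqrt{7.5^s/n}\ .
\end{align*}
The lower bound holds for every other fixed choice of levels as well.

(b) The Clopper-Pearson polytope of the $2(4^s-1)$ parity groupings, with equal levels, satisfies
\begin{align*}
\sup_\rho\E_\rho\bar w(\Gamma)\leq C\sqrt{s\,\kappa^s/n}\ .
\end{align*}

(c) Every local scheme with $F\geq2$ facets satisfies
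\begin{align*}
\sup_\rho\E_\rho\bar w(\Gamma)\geq c\sqrt{\kappa^s/(n\log F)}\ .
\end{align*}
\end{theorem}

\begin{proof} See Appendix~\ref{appD}. \end{proof}

The parity polytope uses the same data as the ungrouped one and has no more facets, yet its worst-case mean error bar is exponentially shorter. By part~(c), other groupings, sharper binomial bounds and adaptive local measurements can gain only a further power of $s$, as long as there are $e^{\mathrm{poly}(s)}$ facets.

\section{Comparison to Operator-Norm Regions}\label{sec_comp}

When all $3^s$ Pauli settings are used equally often, the least-squares estimator is at operator-norm distance $r\leq1$ or more from $\rho$ with probability at most $d\exp(-3nr^2/(8\cdot3^s))$~\cite{GKKT}. A ball around it is therefore a confidence region with $w\leq C\sqrt{s3^s/n}$. Table~\ref{tab} sets this beside our bounds.

\begin{table}[h]
\begin{tabular}{l|c|c}
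Region & Facets & $n\,(\sup_\rho\E_\rho\bar w)^2$\\ \hline
Ungrouped polytope~\cite{WSR} & $6^s$ & $7.5^s$\\
Parity polytope & $2(4^s-1)$ & $\kappa^s$\\
Any polytope from a local scheme & $e^{\mathrm{poly}(s)}$ & at least $\kappa^s$\\
Operator-norm ball~\cite{GKKT} & not a polytope & at most $3^s$
\end{tabular}
\caption{{\bf Mean fidelity error bars on $s$ qubits.} The entries hold up to powers of $s$, for $n\geq C\,34^s$.}\label{tab}
\end{table}

By Theorem~\ref{thm_pauli}(c), a local scheme whose mean error bar matches that of the ball at these sample sizes needs $\log F\geq c(\kappa/3)^s/s$. The number of facets must be doubly exponential in the number of qubits.

There is no conflict with the numerical test of Ref.~\cite{WSR}, which found the confidence and credibility levels of the polytopes to be comparable. That test measures the posterior weight outside the polytope. It does not detect long corners of negligible weight, and these determine the error bars.

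\section{Discussion}\label{sec_disc}

For large samples and single-copy measurements, suitably grouped Clopper-Pearson polytopes give essentially the best fidelity error bars that their number of facets permits. The remaining gap to unrestricted regions is caused by the shape.

Our bounds are minimax statements, and the states that witness the cost of few facets are close to the maximally mixed state. They concern one region that has to serve all, or typical, reference states. If a single reference state is of interest, two facets can be devoted to it. We have not optimised constants, so we make no numerical prediction for a few qubits.

Some lower limit on $n$ is needed in Theorem~\ref{thm_main}, because $w\leq1$. We do not know the trade-off below our thresholds, where positivity can cut off the corners, and the threshold for $t\geq2$ is probably far from sharp. Finally, we count facets in state space. Descriptions with auxiliary variables, as studied in Ref.~\cite{Fawzi}, are not covered.

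\appendix

\section{Two Gaussian Lemmas}\label{appA}

Let $V$ be the Euclidean space of traceless Hermitian operators on $\mathbb C^d$, with $\langle X,Y\rangle=\tr XY$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $G$ for a standard Gaussian vector in $V$. The \emph{gauge} of a closed convex set $K$ with $0$ in its interior is $N(X)=\inf\{r>0:X\in rK\}$. We use the following known facts.

\begin{enumerate}
\item[(F1)] $\E\|G\|\leq C\sqrt d$. If the increments of a centred Gaussian process have variances no larger than those of a second one, then its expected maximum is no larger either (Sudakov-Fernique)~\cite{Vershynin}.
\item[(F2)] A polynomial $p$ of degree $j$ in Gaussian variables obeys $\|p\|_{L_r}\leq r^{j/2}\|p\|_{L_2}$ for $r\geq2$. Its $L_r$ norms for all $r>0$ are equivalent, with constants that depend only on $j$ and the exponents~\cite{Janson}.
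\item[(F3)] Let $e^{-U_1}$ and $e^{-U_2}$ be smooth probability densities with $\nabla^2U_1\leq b$ and $\nabla^2U_2\geq a>0$. The Brenier map from the first to the second, which is the gradient of a convex function, is $\sqrt{b/a}$-Lipschitz~\cite{Caffarelli}. The second density satisfies the Poincar\'e inequality $\operatorname{Var}u\leq a^{-1}\E|\nabla u|^2$~\cite{BL}.
\item[(F4)] Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance at least $1$ is bounded by $1$ and has mass at least $1/e$ on either side of its mean~\cite{LV}.
\end{enumerate}

The first lemma lets us replace a posterior by a Gaussian. Its convex comparison is a reverse form of Harg\'e's inequality~\cite{Harge}, whose proof also rests on (F3).

\begin{lemma}\label{lem_gauss}
Let $\nu$ be a probability measure on $V$ with mean $0$ and smooth density $e^{-U}$, where $1/9\leq\nabla^2U\leq1$. If $K$ is closed and convex with $\nu(K)\geq3/4$, then $0$ is interior to $K$, and the gauge of $K$ satisfies $\E N(G)\leq31$.
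\end{lemma}

\begin{proof}
Let $T$ be the Brenier map from the law of $G$ to $\nu$. By (F3), $T$ is $3$-Lipschitz and its inverse is $1$-Lipschitz. Its derivative is symmetric and positive semidefinite, so $\nabla T\geq1$ almost everywhere. For a smooth convex $f$ with bounded second derivatives,
\begin{align*}
\E f(T(G))-\E f(G)\ \geq\ \E\langle\nabla f(G),T(G)-G\rangle\ =\ \int_0^1\E\tr\bigl[\nabla^2f(G)\,(\nabla T(G_r)-1)\bigr]dr\ \geq\ 0\ .
\end{align*}
Here $G_r$ is a standard Gaussian having correlation $r$ with $G$. The equality is the Gaussian covariance identity, which applies since $T(G)-G$ has mean zero. By mollification, $\E f(G)\leq\E f(T(G))$ also holds for every convex Lipschitz $f$.

Let $a$ be a unit vector. Taking $f(X)=\langle a,X\rangle^2$ shows that $\langle a,X\rangle$ has variance at least $1$ under $\nu$. If $K\subseteq\{\langle a,X\rangle\leq r\}$, then (F4) gives $1/4\geq1/e-\max(r,0)$, so that $r>1/10$. Hence $K$ contains the ball of radius $1/10$ around $0$, and $N\circ T$ is $30$-Lipschitz. The variable $N(T(G))$ has median at most $1$ and, by the Poincar\'e inequality, standard deviation at most $30$. Therefore $\E N(G)\leq\E N(T(G))\leq31$.
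\end{proof}

We probe a region with random matrices of low rank, a device familiar from lower bounds for the operator norm~\cite{LW,Fawzi}. Let $x,y\in\mathbb C^d$ be independent standard complex Gaussian vectors, with $\E|x_i|^2=1$, and let
\begin{align*}
h=\text{the traceless part of }\ \frac{|x\rangle\langle y|+|y\rangle\langle x|}{\sqrt2}\ .
\end{align*}
For $A\in V$ and fixed $y$, the variable $\langle A,h\rangle$ is a centred Gaussian with variance $|Ay|^2$. In particular $\E\langle A,h\rangle^2=|A|^2$, so $h$ has the same covariance as $G$.

\begin{lemma}\label{lem_probe}
(i) If $N(X)=\max\{0,\langle A_1,X\rangle,\ldots,\langle A_F,X\rangle\}$ with $A_i\in V$ and $F\geq2$, then $\E N(h)\leq C\sqrt{\log F}\;\E N(G)$.

(ii) Let $N$ be a gauge that vanishes only at $0$. Suppose that, for some state $\sigma_0$, we have $\sigma_0+X\in\Gamma$ whenever $N(X)\leq1$. Then every positive definite linear map $B$ on $V$ satisfies
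\begin{align*}
\bar w(\Gamma)\geq\frac{c\,\tr B}{d\;\E N(Bh)}\ .
\end{align*}
\end{lemma}

\begin{proof}
(i) Put $A_0=0$, and let $\theta(y)$ be the maximum of $|Ay|/|A|$ over the nonzero differences $A=A_i-A_j$. For fixed $y$, (F1) gives $\E_xN(h)\leq\theta(y)\,\E N(G)$. Each ratio $|Ay|^2/|A|^2$ is a convex combination of exponential variables of mean one, so $\E\exp(|Ay|^2/2|A|^2)\leq2$. Hence $\E e^{\theta^2/2}\leq2(F+1)^2$, and Jensen's inequality gives $\E\theta\leq C\sqrt{\log F}$.

(ii) Both $\sigma_0$ and $\sigma_0+X$ lie in $\Gamma$ for $X=Bh/N(Bh)$. The vectors $z_\pm=(x\pm y)/\sqrt2$ are standard complex Gaussians, and
\begin{align*}
\sqrt2\,\langle h,X\rangle=\ev{z_+}{X}-\ev{z_-}{X}\leq|z_+|^2\,w_{z_+/|z_+|}+|z_-|^2\,w_{z_-/|z_-|}\ .
\end{align*}
The length and direction of a Gaussian vector are independent, so $\E[\langle h,Bh\rangle/N(Bh)]\leq\sqrt2\,d\,\bar w$. By the Cauchy-Schwarz inequality and (F2),
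\begin{align*}
\sqrt2\,d\,\bar w\;\E N(Bh)\geq\bigl(\E\langle h,Bh\rangle^{1/2}\bigr)^2\geq c\,\E\langle h,Bh\rangle=c\,\tr B\ .
\end{align*}
\end{proof}

\section{A Lower Bound for Adaptive Schemes}\label{appB}

Write $\rho_X=\id/d+X$ for $X\in V$. Let $\omega_b$ be the effect observed in round $b$, normalised to unit trace. (For continuous outcomes, it is the density of the POVM with respect to its trace.) Given the past, the likelihood ratio of this outcome between $\rho_X$ and $\id/d$ is
\begin{align*}
\mathcal L_b(X)=\tr\bigl[\omega_b(\id+dX)^{\otimes t_b}\bigr]\ .
\end{align*}
Let $g_b=\nabla\mathcal L_b(0)\in V$ be its score at the maximally mixed state.

\begin{lemma}\label{lem_post}
Consider a $t$-copy scheme with $F\geq2$ facets and a positive definite linear map $\Lambda$ on $V$. Assume either that (A) $t=1$ and $\tr\Lambda^{-1}\leq10^{-6}d^{-2}$, or that (B) $\Lambda$ is $n\sqrt t$ times the identity and $n\geq Ct^3d^9$. Assume also that
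\begin{align}\label{eq_budget}
\E_{\rho_X}\sum_b\langle g_b,\Lambda^{-3/2}g_b\rangle\leq4\tr\Lambda^{-1/2}\qquad\text{whenever }\|X\|\leq\frac1{4td}\ .
\end{align}
Then
\begin{align*}
\sup_\rho\E_\rho\bar w(\Gamma)\geq\frac{c\,\tr\Lambda^{-1/2}}{d\sqrt{\log F}}\ .
\end{align*}
\end{lemma}

\begin{proof}
The proof has three parts. We approximate the posterior by a log-concave measure on all of $V$, show that the reported polytope has large mass under it, and then apply Appendix~\ref{appA}.

\emph{The posterior.} Let $\lambda$ be the least eigenvalue of $\Lambda$, and put
\begin{align*}
R=100\,\E\|\Lambda^{-1/2}G\|+20/\sqrt\lambda\ ,\qquad\Omega_r=\{X\in V:\|X\|\leq r\}\ .
\end{align*}
In case (A) we have $R\leq120\sqrt{\tr\Lambda^{-1}}$, and in case (B) we have $R^2\leq Cd/(n\sqrt t)$. In both cases $2tdR\leq1/4$ and $\tr\Lambda^{-1}\leq d^{-2}$.

As in Refs.~\cite{CHLLS,CLL,KLMR}, we use a truncated Gaussian prior. The true state is $\rho_{X_0}$, where $X_0$ has the law of $\Lambda^{-1/2}G$ conditioned on $\Omega_{2R}$. By Markov's inequality, $X_0\in\Omega_R$ with probability at least $0.99$. Given the outcomes and random bits, the posterior $\pi$ has density proportional to $e^{-\langle X,\Lambda X\rangle/2}\prod_b\mathcal L_b(X)$ on $\Omega_{2R}$.

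Fix a smooth function $\varphi$ on $\mathbb R$ with $-4\leq\varphi''\leq-4/9$ and $\varphi(r)=\log(1+r)$ for $|r|\leq1/4$. Let $\nu$ be the probability measure on $V$ with density proportional to
\begin{align*}
\exp\Bigl(-\tfrac12\langle X,\Lambda X\rangle+\sum_b\varphi(\langle g_b,X\rangle)\Bigr)\ ,
\end{align*}
and define the approximation error
\begin{align*}
\mathcal E=\sup_{X\in\Omega_{2R}}\Bigl|\sum_b\bigl[\log\mathcal L_b(X)-\varphi(\langle g_b,X\rangle)\bigr]\Bigr|\ .
\end{align*}
We claim that $\E\mathcal E\leq10^{-3}$. Put $\eta_b=2t_bdR\leq1/4$. On $\Omega_{2R}$, the homogeneous part of $\mathcal L_b$ of degree $j$ is at most $\eta_b^j/j!$ in absolute value. In case (A), $\mathcal L_b$ is affine and hence $\mathcal E=0$. In case (B),
\begin{align*}
\log\mathcal L_b(X)-\varphi(\langle g_b,X\rangle)=\langle Z_b,X\otimes X\rangle+O(\eta_b^3)\ ,
\end{align*}
where $Z_b$ is $d^2$ times the sum of the two-copy marginals of $\omega_b$, projected onto $V\otimes V$. In particular $|Z_b|\leq d^2t_b^2$.

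Let $\bar Z_b$ be the expectation of $Z_b$ given $X_0$ and the past, and let $\E_0$ denote the expectation over round $b$ when the state is $\id/d$. Completeness of the POVM gives $\E_0\omega_b=(\id/d)^{\otimes t_b}$, and so $\E_0Z_b=0$. Therefore, for $X\in\Omega_{2R}$,
\begin{align*}
\langle\bar Z_b,X\otimes X\rangle=\E_0\bigl[(\mathcal L_b(X_0)-1)\langle Z_b,X\otimes X\rangle\bigr]=O(\eta_b^3)\ .
\end{align*}
After padding the scheme with empty rounds, the $Z_b-\bar Z_b$ form a martingale difference sequence of length $n$. Thus $\E|\sum_b(Z_b-\bar Z_b)|^2\leq d^4nt^3$. Since $|X\otimes X|\leq4dR^2$ and $\sum_b\eta_b^3\leq8nt^2d^3R^3$, we obtain
\begin{align*}
\E\mathcal E\leq C\bigl(d^3R^2\sqrt{nt^3}+nt^2d^3R^3\bigr)\leq C\,\frac{td^4+t^{5/4}d^{9/2}}{\sqrt n}\ .
\end{align*}
This is at most $10^{-3}$ if the constant in (B) is large enough.

\emph{The mass of the polytope.} Let $K=\{X:\rho_X\in P\}$. The confidence condition gives $\E\pi(K^c)\leq1/10$. By Markov's inequality, the four conditions
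\begin{align}\label{eq_good}
\pi(K)\geq0.8\ ,\qquad\pi(\Omega_R)\geq0.5\ ,\qquad\mathcal E\leq0.01\ ,\qquad\sum_b\langle g_b,\Lambda^{-3/2}g_b\rangle\leq40\tr\Lambda^{-1/2}
\end{align}
fail with probabilities at most $0.5$, $0.02$, $0.1$ and $0.1$. They hold together with probability greater than $1/4$, so it suffices to bound $\bar w(\Gamma)$ for data satisfying~\eqref{eq_good}. Fix such data.

For every measurable set $A$ we have $\nu(A)\geq e^{-0.02}\pi(A)\nu(\Omega_{2R})$. In particular $\nu(\Omega_R)\geq0.49\,\nu(\Omega_{2R})$. The function $u(X)=\min\{1,\max\{0,2-\|X\|/R\}\}$ is $1/R$-Lipschitz, equals $1$ on $\Omega_R$ and vanishes outside $\Omega_{2R}$. The Poincar\'e inequality for $\nu$ gives
\begin{align*}
\nu(\Omega_R)\,\nu(\Omega_{2R}^c)\leq\operatorname{Var}_\nu u\leq\frac{\nu(\Omega_{2R})}{\lambda R^2}\leq\frac{\nu(\Omega_{2R})}{400}\ .
\end{align*}
It follows that $\nu(\Omega_{2R})\geq0.99$ and $\nu(K)\geq0.98\cdot0.8\cdot0.99>3/4$.

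\emph{The error bars.} Put $H=\Lambda+4\sum_bg_bg_b^{\mathsf T}$ and $B=H^{-1/2}$, and let $\bar X$ be the mean of $\nu$. The Hessian of the negative log-density of $\nu$ lies between $H/9$ and $H$. Hence Lemma~\ref{lem_gauss} applies in the coordinates $B^{-1}(X-\bar X)$. Applied to $\Omega_{2R}$, it shows that $\|\bar X\|\leq2R\leq1/(4d)$. Applied to $K$, it shows that $\bar X$ is interior to $K$ and that the gauge $N_0$ of $K-\bar X$ satisfies $\E N_0(BG)\leq31$. This gauge is the maximum of $0$ and at most $F$ linear functionals. Lemma~\ref{lem_probe}(i) therefore gives $\E N_0(Bh)\leq C\sqrt{\log F}$.

To account for positivity, set $N(X)=N_0(X)+2d|X|$. If $N(X)\leq1$, then $\bar X+X\in K$ and $\|\bar X+X\|<1/d$, so $\rho_{\bar X}+X\in\Gamma$. Moreover $\E|Bh|\leq\sqrt{\tr H^{-1}}\leq\sqrt{\tr\Lambda^{-1}}\leq1/d$. Lemma~\ref{lem_probe}(ii) now yields
\begin{align*}
\bar w(\Gamma)\geq\frac{c\,\tr H^{-1/2}}{d\sqrt{\log F}}\ .
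\end{align*}

Finally, work in an eigenbasis of $\Lambda$, with eigenvalues $\Lambda_a$. By~\eqref{eq_good}, the average of $H_{aa}/\Lambda_a$ with weights proportional to $\Lambda_a^{-1/2}$ is at most $161$. Two applications of Jensen's inequality give
\begin{align*}
\tr H^{-1/2}\geq\sum_aH_{aa}^{-1/2}=\sum_a\Lambda_a^{-1/2}\Bigl(\frac{H_{aa}}{\Lambda_a}\Bigr)^{-1/2}\geq\frac{\tr\Lambda^{-1/2}}{\sqrt{161}}\ .
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{appC}

\emph{The bound on the mean error bar.} We use Theorem~8.1 of Ref.~\cite{KLMR}, which builds on Ref.~\cite{CLL}. For any POVM on $j$ copies of a full-rank state $\rho$, the Fisher information matrix in orthonormal coordinates on $V$ has trace at most $2j^{3/2}/\lambda_{\min}(\rho)^2$. At $\rho=\id/d$ this reads $\E_0|g_b|^2\leq2d^2t_b^{3/2}$. For $\|X\|\leq1/(4td)$ we have $\mathcal L_b(X)\leq e^{1/4}<3/2$, and hence
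\begin{align*}
\E_{\rho_X}\sum_b|g_b|^2\leq3d^2n\sqrt t\leq4(d^2-1)\,n\sqrt t\ .
\end{align*}
This is~\eqref{eq_budget} for $\Lambda=n\sqrt t$. Our assumptions on $n$ give case (A) of Lemma~\ref{lem_post} if $t=1$ and case (B) otherwise. This proves~\eqref{eq_mean}.

\emph{The term $\sqrt{d/n}$.} We recall the standard argument. Let $r=4\sup_\rho\E_\rho w(\Gamma)$ and let the true state $\psi$ be Haar-random. With probability at least $1/2$, the region contains $\psi$ and has $w\leq r$. Any pure state $\phi$ selected from $\Gamma$ then obeys $1-|\langle\phi|\psi\rangle|^2\leq r^2$. For fixed $\phi$, the states $\psi$ with this property have measure at most $r^{2(d-1)}$. An effect on $n$ copies has probability at most its trace on the symmetric subspace. Summing over outcomes,
\begin{align*}
\frac12\leq r^{2(d-1)}\binom{n+d-1}{d-1}\leq\Bigl(\frac{e\,r^2(n+d-1)}{d-1}\Bigr)^{d-1}\ .
\end{align*}
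Hence $r\geq c\sqrt{d/n}$. Together with~\eqref{eq_mean}, this is the lower bound in~\eqref{eq_main}.

\emph{Choice of the facet directions.} Let $F\geq2\cdot9^4d^3$ and
\begin{align*}
k=\min\Bigl\{d,\Bigl\lfloor\frac{\log(F/2d^2)}{4\log9}\Bigr\rfloor\Bigr\}\ .
\end{align*}
Then $k\geq1$ and $k\geq c\min\{d,\log F\}\geq c\log d$. Split an orthonormal basis into $m=\lceil d/k\rceil\leq2d/k$ blocks of size at most $k$, with projectors $\Pi_1,\ldots,\Pi_m$. For each pair $(i,j)$, including $i=j$, choose a $1/4$-net $\mathcal U_{ij}$ of the unit sphere in the span of blocks $i$ and $j$, with at most $9^{4k}$ points. The union $\mathcal U$ of these nets satisfies
\begin{align*}
2|\mathcal U|\leq2d^29^{4k}\leq F\ ,\qquad\ell:=\log(2|\mathcal U|/\eps)\leq Ck\ .
\end{align*}
The norm of a Hermitian operator is at most twice its largest absolute expectation value on a $1/4$-net~\cite{Vershynin}. Applying this to the compressions of $X\in V$ to pairs of blocks gives
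\begin{align}\label{eq_blocks}
\|X\|^2\leq\sum_{i,j}\|\Pi_iX\Pi_j\|^2\leq4\sum_{i,j}\max_{u\in\mathcal U_{ij}}\ev uX^2\ .
\end{align}

\emph{Groupings for $t=1$.} Measure the uniform POVM $d\,\proj v\,dv$ and record only which of the caps
\begin{align*}
S_u=\{v:|\langle u|v\rangle|^2\geq1/d\}\ ,\qquad u\in\mathcal U\ ,
\end{align*}
contain the outcome. This is a finite POVM, and each cap is a grouping of its outcomes. By symmetry $E_{S_u}=\alpha\id+\beta\proj u$. The Haar probability that $|\langle u|v\rangle|^2\geq r$ is $(1-r)^{d-1}$, so
\begin{align*}
\beta=\frac d{d-1}\int_{S_u}\bigl(d\,|\langle u|v\rangle|^2-1\bigr)dv=\frac{d^2}{d-1}\int_{1/d}^1(1-r)^{d-1}dr=\Bigl(1-\frac1d\Bigr)^{d-1}\geq\frac1e\ .
\end{align*}
Take the Clopper-Pearson polytope of all caps and their complements, with equal levels. By Pinsker's inequality every $\delta_S$ is at most $\sqrt{\ell/2n}$. Thus $|\ev u{\sigma-\sigma'}|\leq e\sqrt{2\ell/n}$ for all $\sigma,\sigma'\in\Gamma$ and $u\in\mathcal U$. Equation~\eqref{eq_blocks} gives $w^2\leq Cm^2k/n\leq Cd^2/(nk)$ for all data, which is the upper bound in~\eqref{eq_main} for $t=1$.

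\emph{General $t$.} Theorem~1.4 of Ref.~\cite{PSW}, reproved as Theorem~1.9 of Ref.~\cite{PSTW}, provides an unbiased Hermitian estimator $\hat\rho$ from $t$ copies with
\begin{align*}
\E\,\hat\rho\otimes\hat\rho=\frac{t-1}t\,\rho\otimes\rho+\frac1t(\rho\otimes\id+\id\otimes\rho)\,\mathrm{SWAP}+\frac\gamma{t^2}\,\mathrm{SWAP}-Y\ .
\end{align*}
Here $\gamma\leq2\sqrt t$, and $Y$ is a nonnegative combination of operators $A\otimes A$ with $A$ Hermitian. Writing $p_u=\ev u\rho$, it follows that $\ev u{\hat\rho}$ has variance at most $2(p_u+t^{-1/2})/t$.

We use a median of means, as for classical shadows~\cite{HKP}. Divide the $\lfloor n/t\rfloor$ rounds into $\lceil8\ell\rceil$ equal batches, discarding any remainder. Since $n\geq Ctd$, each batch has at least $cn/(tk)$ rounds. Let $\hat p_u$ be a median of the batch averages of $\ev u{\hat\rho}$. By the inequalities of Chebyshev and Hoeffding, $p_u$ lies in
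\begin{align*}
I_u=\bigl\{p\in\mathbb R:(p-\hat p_u)^2\leq(Ck/n)(p+t^{-1/2})\bigr\}
\end{align*}
except with probability $e^{-\ell}$. Each $I_u$ is a closed interval, possibly empty. The conditions $\ev u\sigma\in I_u$ for $u\in\mathcal U$ therefore define a scheme with at most $F$ facets and confidence level $1-\eps$.

For states $\sigma,\sigma'\in\Gamma$ and $u\in\mathcal U_{ij}$, positivity gives
\begin{align*}
\ev u{\sigma-\sigma'}^2\leq\frac{Ck}n\Bigl(\tr\bigl[(\Pi_i+\Pi_j)(\sigma+\sigma')\bigr]+t^{-1/2}\Bigr)\ .
\end{align*}
The traces sum to $4m$ over all pairs $(i,j)$. By~\eqref{eq_blocks},
\begin{align*}
w^2\leq\frac{Ck}n\Bigl(m+\frac{m^2}{\sqrt t}\Bigr)\leq\frac{Cd}n\Bigl(1+\frac d{k\sqrt t}\Bigr)\ .
\end{align*}
Since $k\geq c\min\{d,\log F\}$, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm_pauli}}\label{appD}

The operators $Q/\sqrt d$, for Pauli strings $Q\neq\id$, form an orthonormal basis of $V$, and $\sum_{Q\neq\id}z^{|Q|}=(1+3z)^s-1$. For $0\leq f<u<1$ we have
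\begin{align}\label{eq_kl}
D(f\|u)=\int_f^u\frac{r-f}{r(1-r)}\,dr\geq\frac{(u-f)^2}{2u}\ .
\end{align}
With equal levels, both polytopes in the theorem have $\log(1/\eps_S)\leq Cs$. Equations~\eqref{eq_cp} and~\eqref{eq_kl} then imply
\begin{align}\label{eq_delta}
\delta_S\leq C\bigl(\sqrt{sf_S/n}+s/n\bigr)\ .
\end{align}

\emph{Part (a), upper bound.} For $v=v_1\otimes\cdots\otimes v_s$, let $Y_v=\bigotimes_i(3\proj{v_i}-\id)$. These operators have $\tr Y_v=1$ and $|Y_v|^2=5^s$. Every Hermitian $X$ satisfies $X=\sum_v\tr(E_vX)\,Y_v$, as one checks on a single qubit. For $\sigma\in\Gamma$, the probabilities $\tr E_v\sigma$ and the frequencies $f_v$ both sum to one. Hence, by~\eqref{eq_delta},
\begin{align*}
\sum_v|\tr E_v\sigma-f_v|\leq2\sum_v\delta_v\leq C\sqrt{s6^s/n}\ ,
\end{align*}
and so $w_\psi\leq C\sqrt{s6^s/n}\,\max_v|\ev\psi{Y_v}|$. For a standard complex Gaussian vector $x$, the quadratic polynomial $\ev x{Y_v}$ has second moment $1+5^s$. By (F2) with $r=2s$,
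\begin{align*}
d\int\max_v|\ev\psi{Y_v}|\,d\psi=\E\max_v|\ev x{Y_v}|\leq Cs\,5^{s/2}\ .
\end{align*}
The upper bound follows because $6\cdot5/4=7.5$.

\emph{Part (a), lower bound.} Let $\rho=\id/d$, so that every outcome has probability $p=6^{-s}$. Let $u_v=f_v+\delta_v$ be the endpoint in~\eqref{eq_cp}, and let $u'_v\leq u_v$ be the endpoint for the larger level $\eps'_v=2\eps_v+p/4$. These levels sum to less than $1/2$. With probability at least $1/2$, therefore, $u'_v\geq p$ for all $v$. On this event we claim that
\begin{align}\label{eq_margin}
u_v-p\geq c\sqrt{p/(sn)}\qquad\text{for all }v\ .
\end{align}
This is clear if $u_v>1/2$. Otherwise,~\eqref{eq_kl} shows that the derivative of $u\mapsto\sqrt{D(f_v\|u)}$ on $[u'_v,u_v]$ is at most $\sqrt{2/u}\leq\sqrt{2/p}$. Across this interval $nD(f_v\|u)$ starts at $\log(1/\eps'_v)\leq Cs$ and increases by at least $\log2$. Thus $\sqrt{D(f_v\|u)}$ increases by at least $c/\sqrt{sn}$, which proves~\eqref{eq_margin}.

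By~\eqref{eq_margin}, $\id/d+X$ lies in $\Gamma$ whenever $N(X)\leq1$, where
\begin{align*}
N(X)=\mu^{-1}\max_v|\ev vX|+d|X|\ ,\qquad\mu=c\sqrt{(3/2)^s/(sn)}\ .
\end{align*}
Define $B$ on $V$ by $BQ=3^{|Q|}Q$. Then $\tr B=10^s-1$, $\tr B^2\leq28^s$ and $\ev v{Bh}=\langle Y_v-\id/d,h\rangle$. The last quantity is a quadratic Gaussian polynomial with second moment at most $5^s$. Using (F2) as before,
\begin{align*}
\E N(Bh)\leq Cs\,5^{s/2}/\mu+112^{s/2}\leq Cs\,5^{s/2}/\mu\ ,
\end{align*}
where the second step uses $n\geq34^s$ and $34\cdot10/3>112$. Lemma~\ref{lem_probe}(ii) gives $\bar w\geq c\,5^{s/2}\mu/s\geq c\,s^{-3/2}\sqrt{7.5^s/n}$ on an event of probability at least $1/2$.

\emph{Part (b).} Fix $Q\neq\id$ and put $q=3^{-|Q|}$. Let $f_\pm$ and $\delta_\pm$ belong to its two parity groupings. Their half-spaces read
\begin{align*}
q-f_--\delta_-\leq\frac q2(1+\tr Q\sigma)\leq f_++\delta_+\ .
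\end{align*}
So the range of $\tr Q\sigma$ on $\Gamma$ has length at most $r_Q=(2/q)(|f_++f_--q|+\delta_++\delta_-)$. For every true state, $n(f_++f_-)$ is binomial with parameters $n$ and $q$. Together with~\eqref{eq_delta} and $nq\geq s$, this gives $\E r_Q\leq C\sqrt{s3^{|Q|}/n}$. The Pauli expansion yields $w_\psi\leq d^{-1}\sum_{Q\neq\id}r_Q|\ev\psi Q|$, and $\int\ev\psi Q^2d\psi=1/(d+1)$. Therefore
\begin{align*}
\E\bar w\leq C\sqrt{\frac s{nd^3}}\sum_{Q\neq\id}3^{|Q|/2}\leq C\sqrt{\frac{s\,\kappa^s}n}\ .
\end{align*}

\emph{Part (c).} We apply Lemma~\ref{lem_post} with $\Lambda Q=\Lambda_QQ$, where $\Lambda_Q=nd\,3^{-|Q|}$. Since $\tr\Lambda^{-1}\leq5^s/n$, case (A) holds as soon as $n\geq10^6\cdot20^s$.

For a single copy, $g_b=d\,\omega_b-\id$, so $\langle g_b,Q/\sqrt d\rangle^2=d\,(\tr\omega_bQ)^2$. Fix a nonempty set $J$ of qubits, and consider the $3^{|J|}$ strings whose support is exactly $J$. For a product state $\omega$, the sum of $(\tr\omega Q)^2$ over these strings is the product of the squared lengths of the Bloch vectors in $J$. It is thus at most one, and by convexity the same holds for mixtures of product states. Consequently, for all data from a local scheme,
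\begin{align*}
\sum_{\operatorname{supp}Q=J}\ \sum_b\langle g_b,Q/\sqrt d\rangle^2\leq nd=\sum_{\operatorname{supp}Q=J}\Lambda_Q\ .
\end{align*}
The eigenvalue $\Lambda_Q$ is constant on these strings. Multiplying by $\Lambda_Q^{-3/2}$ and summing over $J$ proves~\eqref{eq_budget}. Finally,
\begin{align*}
\frac{\tr\Lambda^{-1/2}}d=\frac{(1+3\sqrt3)^s-1}{\sqrt{nd^3}}\geq\frac12\sqrt{\frac{\kappa^s}n}\ ,
\end{align*}
and Lemma~\ref{lem_post} gives the claim. \qed

\end{document}
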